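# Slow convergence of eigenvalue distributions for locally dependent matrix processes driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ symmetric matrices whose upper triangular entries are finite moving averages of i.i.d. solutions to a stochastic differential equation driven by fractional Brownian motion with $H\in(1/2,1)$. The coefficients of the equation have bounded, sufficiently Hölder continuous derivatives, and the initial value has all moments. The weights have product form $p_up_v$, and $P(\zeta)=\sum_u p_u\zeta^u$ has zeros on the unit circle, of maximal multiplicity $k$. We prove that the Kolmogorov distance between the empirical spectral distribution and its limit is asymptotic to $c_PN^{-1/(4k-1)}$, where $c_P>0$ depends only on $P$. This holds almost surely, uniformly on compact time intervals on which the entries have positive variance. Hence no polynomial Kolmogorov rate holds for all finite families of weights in the limit theorem of Song, Yao and Yuan. For $P(\zeta)=1-\zeta$ the rate is $N^{-1/3}$, and we express the leading error through the zeros of the Airy function.

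## 1 Introduction

The eigenvalues of a symmetric fractional Brownian matrix were studied by Nualart and Pérez-Abreu [19], and their high-dimensional limit by Pardo, Pérez and Pérez-Abreu [20]. Song, Yao and Yuan [22] replaced the Gaussian entries by solutions of a stochastic differential equation. In [22, Theorem 4.1] they also allowed neighbouring entries to be dependent, and proved almost sure convergence of the spectral measure, uniformly in time and without a rate. Fixed-time laws of large numbers for such matrices were obtained in [2, 4].

For Wigner matrices with independent centered entries, the Kolmogorov distance $d_K$ to the semicircle law is $O(N^{-1+\varepsilon})$ with high probability [13], and its exact order in the bulk is $(\log N)/N$ [9]. Local laws on nearly optimal scales also hold for correlated entries, under non-degeneracy assumptions on the covariance [1, 10, 12]. The theorem in [22] has no such assumption. We show that its rate can be slower than any prescribed power of $N$. To our knowledge, the rate had not been determined for any of the degenerate models below.

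To describe the model, let $H\in(1/2,1)$ and let $X$ solve
$$dX_t=\sigma(X_t)\circ dB^H_t+b(X_t)\,dt. \tag{1.1}$$
We assume:

**(H)** The functions $\sigma,b$ have bounded derivatives that are Hölder continuous of order greater than $1/H-1$. The variable $X_0$ is independent of $B^H$ and has moments of all orders.

Write $m_t=\mathbb EX_t$ and $d_t^2=\operatorname{Var}X_t$. Let $P(\zeta)=\sum_{u=0}^np_u\zeta^u$ be a real polynomial with $p_0p_n\ne0$. Throughout, **$P$ has a zero on the unit circle, and $k\ge1$ is the largest multiplicity of such a zero.** Given i.i.d. copies $X_{(i,j)}$ of $X$, define the symmetric matrix $R^N(t)$ by
$$R^N_{ij}(t)=\frac1{\sqrt N}\sum_{u,v=0}^np_up_vX_{(i+u,j+v)}(t),\qquad 1\le i\le j\le N. \tag{1.2}$$
This is the model of [22, Section 4] with weights $a_{(u,v)}=p_up_v$. Let $L_N(t)$ be its empirical spectral measure and $\mu_t$ the limit. Our main result, Theorem 4.1, gives almost surely
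$$N^{1/(4k-1)}\,d_K(L_N(t),\mu_t)\longrightarrow c_P\in(0,\infty),$$
uniformly on every compact interval where $d_t>0$. It also gives the shape of the error, which is concentrated at energies of order $N^{-2k/(4k-1)}$. The simplest example has entries
$$N^{-1/2}\big(X_{(i,j)}-X_{(i+1,j)}-X_{(i,j+1)}+X_{(i+1,j+1)}\big).$$
Its rate is $N^{-1/3}$ and its constant is explicit.

The heuristic reason for the exponent is as follows. Reflecting (1.2) across the diagonal produces a Wigner matrix multiplied on both sides by a Toeplitz matrix, plus a random band matrix of size $N^{-1/2}$. On frequencies within $\theta$ of a zero of multiplicity $k$, the first part has effective size $\theta^{2k}$. The second acts there as a white noise potential of size $N^{-1/2}\theta^{1/2}$. They balance at $\theta=N^{-1/(4k-1)}$.

In Section 2, we compare a deformed Wigner matrix with a free convolution, with an error $o(N^{-1/3})$ that is uniform over all deformations. We then show that, when counting negative eigenvalues under a small deformation, one may replace the Wigner matrix to first order by a scalar Cauchy variable.

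In Section 3, we find the scaling limit of the resulting problem for the band matrix. For $P(\zeta)=1-\zeta$ we solve it by a complex version of the Riccati method of Frisch and Lloyd [14] and Halperin [16].

In Section 4, we combine these results and prove the main theorem. Standard facts are stated in Appendix A.

## 2 Free convolution estimates for deformed Wigner matrices

We write $\iota$ for the imaginary unit, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\mu_{sc}$ for the semicircle law on $[-2,2]$. The Stieltjes transform is $g_\nu(z)=\int(x-z)^{-1}\nu(dx)$. A real symmetric matrix $D$ has empirical spectral measure $L_D$ and distribution function $F_D$. Set
$$\mathcal F(D)=(\mu_{sc}\boxplus L_D)((-\infty,0]),\qquad \mathcal C(D)=\frac12-\frac1\pi\operatorname{tr}\arctan D,\qquad \varrho(D)=\operatorname{tr}(1\wedge|D|).$$

Up to the end of Section 4.1, $(\xi_{ij})$ is an i.i.d. real array with mean $0$, variance $1$ and $\mathbb E|\xi_{ij}|^p\le C_p$ for all $p$. Its law may depend on $N$, but the constants $C_p$ are fixed. All estimates and limits are therefore uniform over such laws.

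Let $W$ be the symmetric $N\times N$ matrix with $W_{ij}=N^{-1/2}\xi_{ij}$ for $j-i>n$ and $W_{ij}=0$ for $|i-j|\le n$.

### 2.1 A rate uniform in the deformation

Our deformations will have very large norm, so the next estimate assumes no bound on $D$. Its proof uses approximate integration by parts, as in [17].

**Proposition 2.1.** *For every $\kappa\in(0,3/8)$ there is $C$ such that, for all deterministic real symmetric $D$,*
$$|\mathbb EF_{W+D}(0)-\mathcal F(D)|\le CN^{-\kappa}.$$

*Proof.* Fix $\kappa'\in(\kappa,3/8)$ and put $\eta_0=N^{-\kappa'}$. Choose $\varepsilon>0$ with $N^{4\varepsilon}=o(N\eta_0^{8/3})$, and put $\delta=N^{-1/2+\varepsilon}$. For $z=\iota\eta$ with $\eta\ge\eta_0$, let
$$G=(W+D-z)^{-1},\quad g=\mathbb E\operatorname{tr}G,\quad \omega=z+g,\quad v=\operatorname{Im}\omega\ge\eta,$$
$$r_i=\|Ge_i\|,\qquad Q=\frac1N\sum_ir_i^2=\frac{\operatorname{Im}\operatorname{tr}G}{\eta}.$$
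Set $\mathcal Q=(v/\eta)^2$ if $\eta\le1$, and $\mathcal Q=\eta^{-2}$ otherwise. An entry of $W$ exceeds $\delta$ in modulus with probability smaller than any power of $N$. On that event we use $\|G\|\le1/\eta$. The resulting terms are $O(N^{-10}\mathcal Q)$ and are omitted.

*Step 1: variance.* Let $i\ne j$ and $\Delta=e_ie_j^\intercal+e_je_i^\intercal$. Let $\widetilde G$ be the resolvent after adding $x\Delta$, where $|x|\le2\delta$. Since $\widetilde G=G-x\widetilde G\Delta G$ and $\delta/\eta\to0$, for every vector $y$ we have
$$\|\widetilde Ge_i\|\le2r_i,\qquad |(\widetilde Gy)_i|\le2|(Gy)_i|+4\delta r_ir_j\|y\|. \tag{2.1}$$
Let $B$ be deterministic with $\|B\|\le1$. The perturbation changes $\operatorname{Tr}GB$ by $-x[(\widetilde GBG)_{ij}+(\widetilde GBG)_{ji}]$. By (2.1),
$$|(\widetilde GBG)_{ij}|\le2|(GBG)_{ij}|+4\delta r_ir_j/\eta.$$
As $\|GBG\|_F^2\le NQ/\eta^2$, the Efron–Stein inequality gives
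$$\operatorname{Var}(\operatorname{tr}GB)\le\frac{CN^{4\varepsilon}}{N^2\eta^2}\,\mathbb E(Q+Q^2).$$
Taking $B=I$ yields $\operatorname{Var}Q=o(1)\,\mathbb E(Q+Q^2)$. Also $\mathbb EQ\le v/\eta$ and $Q\le\eta^{-2}$. Hence
$$\mathbb E(Q+Q^2)\le C\mathcal Q,\qquad \operatorname{Var}(\operatorname{tr}GB)\le C\mathcal Q/N. \tag{2.2}$$

*Step 2: the approximate equation.* For $|i-j|>n$, regard $f=(GB)_{ji}$ as a function of $W_{ij}$. Taylor's formula gives
$$\mathbb E[W_{ij}f]=N^{-1}\mathbb Ef'+O\Big(N^{-3/2}\,\mathbb E\sup_{|x|\le\delta}|f''(x)|\Big).$$
Here $f'=-G_{jj}(GB)_{ii}-G_{ji}(GB)_{ji}$. Each term of $f''$ is a constant times one of
$$G_{ji}^2(GB)_{ji},\qquad G_{ji}G_{jj}(GB)_{ii},\qquad G_{ii}G_{jj}(GB)_{ji}.$$
By (2.1), the supremum is at most $Cr_ir_j(|G_{ji}|+|(GB)_{ji}|+\delta r_ir_j)$. By Cauchy–Schwarz, the sum of these bounds over $i,j$ is at most $C[(NQ)^{3/2}+\delta(NQ)^2]$.

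Now sum over $i,j$ and divide by $N$. The second term of $f'$ contributes $O(\mathbb EQ/N)$, and so does the restoration of the indices $|i-j|\le n$. Using (2.2) to factor $\mathbb E[\operatorname{tr}G\operatorname{tr}GB]$, we get
$$\mathbb E\operatorname{tr}WGB=-g\,\mathbb E\operatorname{tr}GB+O(N^{\varepsilon-1}\mathcal Q).$$
Insert $WG=I-(D-z)G$ and $B=v(D-\omega)^{-1}$. Then
$$\mathcal E:=g-g_{L_D}(\omega)=O(N^{\varepsilon-1}\mathcal Q/v). \tag{2.3}$$

*Step 3: stability.* Let $g_0$ be the Stieltjes transform of $\mu_{sc}\boxplus L_D$ at $z$. Put $a(x)=(x-\omega)^{-1}$ and $a_0(x)=(x-z-g_0)^{-1}$. With integrals taken against $L_D$, Lemma A.2 gives
$$(g-g_0)\Big(1-\int aa_0\Big)=\mathcal E.$$
We have $\int|a_0|^2\le1$ and $v\int|a|^2=\int\operatorname{Im}a=v-\eta-\operatorname{Im}\mathcal E$. Therefore
$$\begin{aligned}2\operatorname{Re}\Big(1-\int aa_0\Big)&=\Big(1-\int|a|^2\Big)+\Big(1-\int|a_0|^2\Big)+\int|a-\bar a_0|^2\\&\ge\frac{\eta-|\mathcal E|}{v}+(v-\eta-\operatorname{Im}\mathcal E)^2.\end{aligned} \tag{2.4}$$

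Suppose $\eta\le1$. Then $|\mathcal E|/v=o(\eta^{2/3})$ by (2.3), while $\eta/v+v^2\ge\eta^{2/3}$. Considering $v\le4\eta$ and $v>4\eta$ separately, we see that (2.4) is at least $c(\eta/v+v^2)$. Thus
$$|g-g_0|\le\frac{CN^{\varepsilon}}{N\eta^2}\cdot\frac{v^2}{\eta+v^3}\le CN^{\varepsilon-1}\eta^{-7/3}.$$
If $\eta>1$, then $v\le2\eta$, so (2.4) is bounded below and $|g-g_0|\le CN^{\varepsilon-1}\eta^{-3}$. In particular, $|g|\le2$ for $\eta\ge\eta_0$, and $\int_{\eta_0}^\infty|g-g_0|\,d\eta\le C\eta_0$.

*Step 4: inversion.* For real $x$ we have $\int_{\eta_0}^\infty x(x^2+\eta^2)^{-1}d\eta=\arctan(x/\eta_0)$. It follows that
$$\Big|1_{\{x\le0\}}-\frac12+\frac1\pi\int_{\eta_0}^\infty\frac{x\,d\eta}{x^2+\eta^2}\Big|\le C\eta_0\int_{\eta_0}^\infty\frac{d\eta}{x^2+\eta^2}.$$
Integrate against $\mathbb EL_{W+D}$ and against $\mu_{sc}\boxplus L_D$. Both Stieltjes transforms are bounded by $2\wedge\eta^{-1}$, so the right side contributes $O(\eta_0\log N)$. Step 3 completes the proof. ∎

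### 2.2 Small deformations

**Lemma 2.1.** *There are absolute constants $c,C>0$ such that, for real symmetric $D_0,D_1$ with $\varrho(D_0)\le c$,*
$$\big|\mathcal F(D_0+D_1)-\mathcal F(D_0)-\mathcal C(D_0+D_1)+\mathcal C(D_0)\big|\le C\big(\varrho(D_0)+\varrho(D_1)\big)\varrho(D_1).$$

*Proof.* The left side is at most $2$, so we may assume $\varrho(D_1)\le c$. Put $\epsilon=\varrho(D_0)+\varrho(D_1)$, $\nu_0=L_{D_0}$ and $\nu_1=L_{D_0+D_1}$. On the disc $|w-\iota|\le1/2$, Lemma A.1(d) gives
$$|g_{\nu_j}(w)+1/w|\le C\epsilon,\qquad |g_{\nu_1}(w)-g_{\nu_0}(w)|\le C\varrho(D_1).$$
The only zero of $w+1/w$ in this disc is the simple zero $\iota$. For small $c$ and $|z|$, Rouché's theorem shows that $w-g_{\nu_j}(w)=z$ has exactly one root $\omega_j(z)$ there, continuous in $z$. By Cauchy's estimates, the points $\omega_j=\omega_j(0)$ satisfy
$$|\omega_j-\iota|\le C\epsilon,\qquad|\omega_1-\omega_0|\le C\varrho(D_1).$$

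Let $g$ be the Stieltjes transform of $\mu_{sc}\boxplus\nu_j$. By uniqueness in Lemma A.2, $\omega_j(z)=z+g(z)$ for small $z$ in the upper half-plane. With arguments in $(-\pi,0)$,
$$\int\arg(x-z)\,d(\mu_{sc}\boxplus\nu_j)=\int\arg(x-z-g(z))\,d\nu_j+\tfrac12\operatorname{Im}\big(g(z)^2\big).$$
Indeed, both sides have the same derivatives, because $g=g_{\nu_j}(z+g)$, and both tend to $-\pi/2$ at $\iota\infty$. Define
$$\Lambda_j(w)=-\frac1\pi\Big[\int\arg(x-w)\,d\nu_j+\tfrac12\operatorname{Im}(w^2)\Big].$$
Letting $z\to0$ shows that the two values of $\mathcal F$ in the statement are $\Lambda_j(\omega_j)$. The two values of $\mathcal C$ are $\Lambda_j(\iota)$.

We have $\pi|\nabla\Lambda_1(w)|=|w-g_{\nu_1}(w)|$, which vanishes at $\omega_1$. Hence $\Lambda_1(\omega_1)-\Lambda_1(\omega_0)=O(\varrho(D_1)^2)$. Also $\pi|\nabla(\Lambda_1-\Lambda_0)|=|g_{\nu_1}-g_{\nu_0}|$, so $\Lambda_1-\Lambda_0$ changes by $O(\epsilon\varrho(D_1))$ between $\omega_0$ and $\iota$. ∎

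## 3 Scaling limit for the band matrix

### 3.1 Decomposition and a priori bounds

Put
$$h=N^{-1/2},\qquad\theta=N^{-1/(4k-1)}.$$
Then $h^2\theta^{2-4k}=\theta$ and $\theta\ge N^{-1/3}$.

Let $R$ be the matrix (1.2) with $X_{(i,j)}(t)$ replaced by $\xi_{ij}$. Let $A$ be the $N\times N$ matrix with $A_{ij}=p_{j-i}$, where $p_u=0$ for $u\notin\{0,\dots,n\}$. It is triangular and invertible. For $\alpha=(a,b)$ with $1\le a,b\le N+n$ and $|a-b|\le n$, define a symmetric matrix $K_\alpha$ by
$$(K_\alpha)_{ij}=p_{a-i}\,p_{b-j}\quad(i\le j),\qquad\text{and set}\quad K=\sum_\alpha\xi_\alpha K_\alpha.$$
There are $O(N)$ indices $\alpha$. Each $K_\alpha$ has bounded entries and is supported in $[a-2n,a+n]^2$.

Only variables $\xi_{ab}$ with $b-a\ge-n$ occur in $R$. Hence, apart from the last $n$ rows and columns,
$$R=AWA^\intercal+hK, \tag{3.1}$$
and $W$ and $K$ are independent. For $E\in\mathbb R$ put
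$$D_0=-E(A^\intercal A)^{-1},\qquad D_1=hA^{-1}K(A^{-1})^\intercal.$$
By Lemma A.1(a),(c),
$$F_R(E)=F_{W+D_0+D_1}(0)+O(N^{-1}). \tag{3.2}$$

Let $\tau(x)=|P(e^{\iota x})|^2$. Let $T$ be the circulant matrix with eigenvalues $\tau(2\pi l/N)$, except that the at most $n$ zero eigenvalues are replaced by $1$. It is real, symmetric and positive definite, and $T-AA^\intercal$ has bounded rank. Since $\tau(x)\ge c\operatorname{dist}(x,\{\tau=0\})^{2k}$, for all $s>0$,
$$\varrho(sT^{-1})\le2s\operatorname{tr}(s+T)^{-1}\le C\big(s^{1/(2k)}+N^{-1}\big). \tag{3.3}$$
For a real, positive semidefinite circulant $S$, write $Y_S=hS^{1/2}KS^{1/2}$.

**Lemma 3.1.** *For any two such circulants $S,S'$,*
$$ch^2(\operatorname{tr}S)^2\le\mathbb E\operatorname{tr}Y_S^2\le Ch^2(\operatorname{tr}S)^2,$$
$$\mathbb E\operatorname{tr}(Y_S-Y_{S'})^2\le Ch^2\operatorname{tr}|S-S'|\,\operatorname{tr}(S+S').$$

*Proof.* In the orthonormal Fourier basis, each $K_\alpha$ has entries $O(1/N)$. Thus each entry of $K$ in this basis has second moment $O(1/N)$. If $s_j,s'_j$ are the eigenvalues of $S,S'$, then
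$$\mathbb E\operatorname{tr}(Y_S-Y_{S'})^2\le\frac{Ch^2}{N^2}\sum_{j,l}\Big(\sqrt{s_js_l}-\sqrt{s'_js'_l}\Big)^2\le\frac{Ch^2}{N^2}\sum_{j,l}|s_js_l-s'_js'_l|.$$
This proves both upper bounds.

For the lower bound, $\mathbb E\operatorname{tr}Y_S^2=h^2\sum_\alpha\operatorname{tr}(S^{1/2}K_\alpha S^{1/2})^2$ is a sum of nonnegative terms. Keep those with $\alpha=(j+n,j)$, $1\le j\le N$. For them $K_\alpha=p_0p_ne_je_j^\intercal$, and $S_{jj}=\operatorname{tr}S$. ∎

**Lemma 3.2.** *We have $\mathbb E\varrho(D_1)^2\le C\theta^2$.*

*Proof.* By Lemma A.1(a),(c), uniformly in $\lambda$,
$$F_{D_1}(\lambda)=F_{hK-\lambda AA^\intercal}(0)=F_{Y_{T^{-1}}}(\lambda)+O(N^{-1}).$$
For $0<s\le1$ put $\vartheta=\theta s^{-2/(4k-1)}$ and $S=T^{-1}1_{\{T\ge\vartheta^{2k}\}}$. By (3.3), $\operatorname{rank}(T^{-1}-S)\le CN\vartheta$ and $\operatorname{tr}S\le C\vartheta^{1-2k}$. The rank inequality and Lemma 3.1 give
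$$\mathbb EL_{D_1}(\{|x|>s\})\le C\vartheta+Cs^{-2}h^2\vartheta^{2-4k}=2C\vartheta.$$
Since $2/(4k-1)<1$, integration over $s\in(0,1)$ gives $\mathbb E\varrho(D_1)\le C\theta$. Resampling one $\xi_\alpha$ changes $D_1$ by bounded rank, and so changes $\varrho(D_1)$ by $O(1/N)$. By Efron–Stein, $\operatorname{Var}\varrho(D_1)\le C/N\le C\theta^2$. ∎

### 3.2 Existence of the limit

For real symmetric $M$ and positive definite $T'$, define the Cauchy average
$$\Theta(M,T')=\int_{\mathbb R}F_{M-\lambda T'}(0)\,\frac{d\lambda}{\pi(1+\lambda^2)}.$$
Bounded-rank changes of either argument change $\Theta$ by $O(1/N)$. By Lemma A.1(c), for every invertible real $B$,
$$\Theta(M,BB^\intercal)=\mathcal C\big(B^{-1}M(B^{-1})^\intercal\big). \tag{3.4}$$

As in the Lloyd model [18], the Cauchy average amounts to an imaginary shift. Precisely, let
$$\ell_M(z)=\int_0^1\operatorname{tr}\big[M(sM-z-\iota T)^{-1}\big]\,ds.$$
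This function is analytic near the closed upper half-plane and is $O(1/|z|)$ at infinity. Differentiating (3.4) along $sM-E$ gives
$$\Theta(M-E,T)-\Theta(-E,T)=-\frac1\pi\operatorname{Im}\ell_M(E). \tag{3.5}$$
Define
$$\psi_N(x)=\theta^{-1}\big[\mathbb E\Theta(hK-\theta^{2k}x,T)-\Theta(-\theta^{2k}x,T)\big].$$
By (3.4), with $E=\theta^{2k}x$,
$$\theta\psi_N(x)=\mathbb E\mathcal C(D_0+D_1)-\mathcal C(D_0)+O(N^{-1}). \tag{3.6}$$

**Proposition 3.1.** *The functions $\psi_N$ converge uniformly on $\mathbb R$ to a continuous function $\Psi_P$. This function depends only on $P$, vanishes at infinity, and is not identically zero.*

*Proof. Step 1: compactness.* By (3.6), Lemma A.1(d) and Lemma 3.2, $|\psi_N|\le C$. By (3.3), (3.4) and Lemma A.1(d),
$$|\psi_N(x)-\psi_N(x')|\le C|x-x'|^{1/(2k)}+C/(N\theta).$$

For $|x|\ge1$ and $E=\theta^{2k}x$, write $(E+\iota T)^{-1}=S^{1/2}US^{1/2}$, where $S=(E^2+T^2)^{-1/2}$ and $U$ is unitary. Put $Y=Y_S$ and $Y'=Y1_{\{|Y|\le1/2\}}$. Both $N^{-1}\operatorname{rank}(Y-Y')$ and $\operatorname{tr}|Y-Y'|$ are at most $4\operatorname{tr}Y^2$. For $M'=S^{-1/2}Y'S^{-1/2}$,
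$$\ell_{M'}(E)=-\sum_{j\ge1}j^{-1}\operatorname{tr}(UY')^j=-\operatorname{tr}UY+O(\operatorname{tr}Y^2).$$
Replacing $M'$ by $hK$ changes $\Theta$ by at most $4\operatorname{tr}Y^2$. Since $\mathbb EY=0$, (3.3), (3.5) and Lemma 3.1 yield
$$|\psi_N(x)|\le C\theta^{-1}h^2|E|^{1/k-2}=C|x|^{1/k-2}.$$
Thus $|\psi_N(x)|\le C/(1+|x|)$, and every subsequence has a further subsequence converging uniformly to a continuous function. A limit is determined by its Stieltjes transform on the positive imaginary axis. It suffices to prove that these transforms converge.

*Step 2: reduction to a symmetric matrix.* Fix $y>0$, and now take $S=(\theta^{2k}y+T)^{-1}$. From the definition, $\ell_{hK}(\iota\theta^{2k}y)=\operatorname{tr}\log(1+\iota Y_S)$. The Schwarz formula $\ell_M(z)=\pi^{-1}\int\operatorname{Im}\ell_M(E)(E-z)^{-1}dE$ and (3.5) give
$$\int\frac{\psi_N(x)}{x-\iota y}\,dx=-\theta^{-1}\mathbb E\operatorname{tr}f(Y_S),\qquad f(s)=\log(1+\iota s)-\iota s. \tag{3.7}$$

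Let $\zeta=e^{\iota x_\zeta}$ run over the zeros of multiplicity $k$ on the unit circle. Near $x_\zeta$ we have $\tau(x)\sim c_\zeta(x-x_\zeta)^{2k}$ with $c_\zeta>0$. Let $S'$ be the circulant whose eigenvalues are the values at $2\pi l/N$ of the even function
$$\sum_\zeta\sum_{m\in\mathbb Z}\big(\theta^{2k}y+c_\zeta(x-x_\zeta+2\pi m)^{2k}\big)^{-1}.$$
Fix $L>1$. At frequencies within $L\theta$ of some $x_\zeta$, the ratio of the eigenvalues of $S$ and $S'$ tends to $1$ uniformly, with at most $n$ exceptions. All remaining frequencies contribute at most $(CL^{1-2k}+o(1))\theta^{1-2k}$ to $\operatorname{tr}(S+S')$. Here a zero of multiplicity $k'<k$ contributes only $O(\theta^{-2k}(\theta^{k/k'}+N^{-1}))$. Hence $\operatorname{tr}|S-S'|=o(\theta^{1-2k})$.

Lemma 3.1 now gives
$$\mathbb E\operatorname{tr}(Y_S-Y_{S'})^2=o(\theta),\qquad\mathbb E\operatorname{tr}(Y_S^2+Y_{S'}^2)=O(\theta).$$
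Since $|f'(s)|\le|s|$, the Hoffman–Wielandt and Cauchy–Schwarz inequalities let us replace $S$ by $S'$ in (3.7), with error $o(1)$.

*Step 3: moments.* By Poisson summation,
$$S'_{ij}=\theta^{1-2k}\sum_\zeta\ \sum_{u\equiv i-j\ (\mathrm{mod}\ N)}\zeta^u\varphi_\zeta(\theta u),\qquad\varphi_\zeta(s)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\iota sx}\,dx}{y+c_\zeta x^{2k}}. \tag{3.8}$$
The functions $\varphi_\zeta$ are continuous and decay exponentially. For $p\ge2$,
$$\theta^{-1}\mathbb E\operatorname{tr}Y_{S'}^p=\frac{h^p}{N\theta}\sum_{\alpha_1,\dots,\alpha_p}\mathbb E(\xi_{\alpha_1}\cdots\xi_{\alpha_p})\operatorname{Tr}(K_{\alpha_1}S'\cdots K_{\alpha_p}S'). \tag{3.9}$$
Write $\alpha_l=(a_l,b_l)$ and $a_{p+1}=a_1$. With distances taken modulo $N$, (3.8) gives
$$h^p\,|\operatorname{Tr}(K_{\alpha_1}S'\cdots K_{\alpha_p}S')|\le C^p\theta^{p/2}\exp\Big(-c\theta\sum_l\operatorname{dist}(a_l,a_{l+1})\Big).$$

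Group the terms of (3.9) by the partition recording which $\alpha_l$ coincide. Partitions with a singleton contribute zero. In a partition with $q$ blocks, the first block has $O(N)$ possible values. Summing over each further block along a spanning tree costs a factor $C/\theta$. The contribution is therefore $O(\theta^{p/2-q})$. Only pairings survive, each contributes at most $C^p$, and the requirement that different pairs take different values can be dropped.

Fix a pairing. Configurations that come within $\sqrt N$ of the endpoints of $[1,N]$, or have diameter above $\sqrt N$, contribute $o(1)$. In the others, each $K_{(a,b)}$ is the translate by $a$ of a fixed matrix depending on $b-a$. Expand the trace and insert (3.8). Up to $o(1)$, the contribution becomes a fixed finite linear combination of sums
$$\theta^{p/2-1}\sum_{u\in\mathbb Z^{p/2-1}}\gamma(u)\Phi(\theta u).$$
Here $u$ lists the positions relative to the first pair, $\gamma$ is a fixed character, and $\Phi$ is a fixed continuous, exponentially decaying function. Such a sum tends to $\int\Phi$ if $\gamma$ is trivial. Otherwise it tends to $0$, as one sees by shifting $u$ by a vector on which $\gamma\ne1$.

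Thus (3.9) has a limit that depends only on $P,y,p$ and is bounded by $C^pp^{p/2}$. By Carleman's criterion, the finite measures $\theta^{-1}s^2\,\mathbb EL_{Y_{S'}}(ds)$ converge weakly to a measure $\chi_y$. Since $f(s)/s^2$ extends to a bounded continuous function,
$$\int\frac{\psi_N(x)}{x-\iota y}\,dx\longrightarrow-\int\frac{f(s)}{s^2}\,\chi_y(ds). \tag{3.10}$$
This proves convergence to a limit $\Psi_P$ depending only on $P$.

*Step 4: non-vanishing.* By (3.8), $\operatorname{tr}S'\ge c\theta^{1-2k}$. The lower bound in Lemma 3.1 then shows that $\chi_y$ has positive mass. The real part of $f(s)/s^2$ is $\log(1+s^2)/(2s^2)$, which is strictly positive, with value $1/2$ at $0$. So the limit in (3.10) is nonzero. ∎

### 3.3 The case $P(\zeta)=1-\zeta$

Let $\mathsf a_1,\mathsf a_2,\dots$ be the zeros of the Airy function $\operatorname{Ai}$. They are real and negative. The scaling below is the weak-disorder band-edge scaling of Derrida and Gardner [11], with an imaginary potential. The transform of the Riccati variable follows [14, 16].

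**Proposition 3.2.** *For $P(\zeta)=1-\zeta$,*
$$\Psi_P(x)=\frac1\pi\Big(\sum_{j\ge1}\frac{x}{x^2+\mathsf a_j^2}-\operatorname{sgn}(x)\sqrt{|x|/2}\Big). \tag{3.11}$$

*Proof.* Here $\theta=N^{-1/3}$, $h=\theta^{3/2}$ and $\tau(s)=2-2\cos s$. Fix $x$ and put $E=\theta^2x$. By (3.4) and a Riemann sum,
$$\frac{\Theta(-E,T)-1/2}{\theta}\longrightarrow\frac1{2\pi^2}\int_{\mathbb R}\arctan\frac{x}{s^2}\,ds=\frac{\operatorname{sgn}(x)}{\pi}\sqrt{|x|/2}. \tag{3.12}$$

*Step 1: a recursion.* Up to bounded rank, $K=AK'A^\intercal+V$. Here $K'$ is symmetric tridiagonal with $K'_{ij}=\xi_{ij}$ for $j-i\in\{0,1\}$, and $V$ is diagonal with entries $V_j=\xi_{j,j+1}-\xi_{j+1,j}$. The $V_j$ are i.i.d., centered, and have variance $2$.

Let $T_0$ be tridiagonal with $2$ on the diagonal and $-1$ next to it. Since $\mathbb E\varrho(hK')\le Ch$, (3.4) and Lemma A.1 give
$$\mathbb E\Theta(hK-E,T)=\mathbb E\Theta(hV-E,T_0)+O(h).$$
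Put $q_j=hV_j-E$ and define
$$w_0=0,\qquad w_1=1,\qquad w_{j+1}=(2+\iota q_j)w_j-w_{j-1}.$$
Then $w_{N+1}=\det(T_0+\iota(hV-E))$. Write $w_{j+1}/w_j=1+\theta Z_j$. Induction gives $\operatorname{Re}Z_j\ge0$ and
$$Z_j=\frac{Z_{j-1}}{1+\theta Z_{j-1}}+\iota\sqrt\theta\,V_j-\iota\theta x. \tag{3.13}$$
In particular, $|w_j|$ is nondecreasing. Follow the argument of the determinant as $q$ is scaled continuously from $0$ to its value. By (3.4), with principal arguments,
$$\Theta(hV-E,T_0)=\frac12-\frac1{\pi N}\sum_{j=1}^N\arg(1+\theta Z_j). \tag{3.14}$$

*Step 2: moment bounds.* For $j\ge j_0:=\lceil1/\theta\rceil+1$, let
$$\Lambda=1+\theta^{-1}\max_{j-1/\theta<a\le b\le j}|q_a+\dots+q_b|.$$
By Doob's and Burkholder's inequalities, each moment of $\Lambda$ is bounded uniformly in $j$ and $N$. We claim that $|Z_j|\le36\Lambda$.

If $\theta\Lambda>1/4$, this follows from $\theta|Z_j|\le1+|q_j|$. Otherwise put
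$$l=\lfloor1/(4\theta\Lambda)\rfloor,\qquad\nabla w_a=w_{a+1}-w_a,\qquad M=\max_{j-l\le a\le j}|\nabla w_a|.$$
For $j-l\le a\le j$, summation by parts gives
$$|\nabla w_j-\nabla w_a|=\Big|\sum_{b=a+1}^jq_bw_b\Big|\le\theta\Lambda(|w_j|+lM)\le\theta\Lambda|w_j|+M/4.$$
The mean of $\nabla w_a$ over $j-l\le a<j$ has modulus at most $2|w_j|/l$. Hence $M\le2|w_j|/l+2\theta\Lambda|w_j|+M/2$. Since $1/l\le8\theta\Lambda$, we get $M\le36\theta\Lambda|w_j|$, which proves the claim.

*Step 3: the Airy equation.* Fix $s>0$. The function $e^{-sZ}$ has bounded derivatives on $\operatorname{Re}Z\ge0$, and $V_j$ is independent of $Z_{j-1}$. By (3.13), Step 2 and Taylor's formula, for $j>j_0$,
$$\mathbb Ee^{-sZ_j}-\mathbb Ee^{-sZ_{j-1}}=\theta s\,\mathbb E\big[(Z_{j-1}^2+\iota x-s)e^{-sZ_{j-1}}\big]+O(\theta^{3/2}).$$
Sum over $j$ and divide by $N\theta$, which tends to infinity. The left side tends to $0$.

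The averages of the laws of $Z_j$ over $j_0\le j\le N$ have bounded moments of every order. If $Z$ has a subsequential limit law, then $\phi(s)=\mathbb Ee^{-sZ}$ satisfies
$$\phi''=(s-\iota x)\phi,\qquad\phi(0)=1,\qquad|\phi|\le1\ \text{ on }[0,\infty).$$
The bounded solutions of this equation are the multiples of $\operatorname{Ai}(s-\iota x)$. Thus $\mathbb EZ=-\phi'(0)=-\operatorname{Ai}'(-\iota x)/\operatorname{Ai}(-\iota x)$.

In (3.14), the terms with $j<j_0$ contribute $O(1/(N\theta))=o(\theta)$. For the others, $\arg(1+\theta Z_j)=\theta\operatorname{Im}Z_j+O(\theta^2|Z_j|^2)$. Therefore
$$\frac{\mathbb E\Theta(hK-E,T)-1/2}{\theta}\longrightarrow\frac1\pi\operatorname{Im}\frac{\operatorname{Ai}'(-\iota x)}{\operatorname{Ai}(-\iota x)}=\frac1\pi\sum_j\frac{x}{x^2+\mathsf a_j^2}.$$
The last equality follows from the Hadamard expansion
$$\frac{\operatorname{Ai}'(z)}{\operatorname{Ai}(z)}=\frac{\operatorname{Ai}'(0)}{\operatorname{Ai}(0)}+\sum_j\Big(\frac1{z-\mathsf a_j}+\frac1{\mathsf a_j}\Big).$$
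Subtracting (3.12) gives (3.11). ∎

## 4 Exact rate for symmetric matrices with dependent entries

### 4.1 The expected spectral distribution

Fix $\kappa\in(1/3,3/8)$, so that $N^{-\kappa}=o(\theta)$. Let $\nu_E$ be the law of $-E/\tau(U)$, with $U$ uniform on $[0,2\pi]$, and set
$$F(E)=(\mu_{sc}\boxplus\nu_E)((-\infty,0]). \tag{4.1}$$
Every sublevel set of $\tau$ is a union of boundedly many arcs. By the rank inequality, $d_K(L_{D_0},\nu_E)\le C/N$. Lemma A.2 and Proposition 2.1 give, uniformly in $E$,
$$\mathcal F(D_0)=F(E)+O(N^{-1}),\qquad\mathbb EF_{AWA^\intercal}(E)=F(E)+O(N^{-\kappa}). \tag{4.2}$$

**Lemma 4.1.** *The function $F$ is a Hölder continuous distribution function with finite second moment. Moreover, $|F(sE)-F(E)|\le C|s-1|$ for $s\in[1/2,2]$.*

*Proof.* The measure $\mu_{sc}\boxplus\nu_{sE}$ is the dilation by $s$ of $\mu'\boxplus\nu_E$, where $\mu'$ is the dilation of $\mu_{sc}$ by $1/s$. The Lévy distance between $\mu'$ and $\mu_{sc}$ is $O(|s-1|)$. The stated inequality follows from Lemma A.2.

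Lemma 2.1, applied to the pair $(0,D_0)$, gives $|\mathcal F(D_0)-1/2|\le C\varrho(D_0)$. Letting $N\to\infty$ and using (3.3), we obtain $|F(E)-1/2|\le C|E|^{1/(2k)}$. These two bounds imply Hölder continuity. The remaining assertions follow from (4.2) and $\mathbb E\operatorname{tr}(AWA^\intercal)^2\le C$. ∎

**Proposition 4.1.** *Uniformly in $E\in\mathbb R$,*
$$\mathbb EF_R(E)=F(E)+\theta\,\Psi_P(E/\theta^{2k})+o(\theta).$$

*Proof.* First let $|E|\le N^{-1/20}$. Condition on $K$. By (3.2) and Proposition 2.1,
$$\mathbb EF_R(E)=\mathbb E\mathcal F(D_0+D_1)+O(N^{-\kappa}).$$
By (3.3), $\varrho(D_0)\to0$ uniformly in this range. Lemmas 2.1 and 3.2 give
$$\mathbb E\mathcal F(D_0+D_1)-\mathcal F(D_0)=\mathbb E\mathcal C(D_0+D_1)-\mathcal C(D_0)+o(\theta).$$
Now apply (4.2), (3.6) and Proposition 3.1.

Next let $|E|>N^{-1/20}$. Since $K$ is a band matrix whose entries have all moments, $h\|K\|\le N^{-9/20}$ outside an event of probability $O(1/N)$. By (3.1), Weyl's inequality and (4.2),
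$$F(E-N^{-9/20})-CN^{-\kappa}\le\mathbb EF_R(E)\le F(E+N^{-9/20})+CN^{-\kappa}.$$
Lemma 4.1 gives $\mathbb EF_R(E)=F(E)+O(N^{-\kappa})$. Also $\Psi_P(E/\theta^{2k})\to0$ uniformly in this range, because $\theta^{2k}\le N^{-1/2}$. ∎

### 4.2 The almost sure rate, uniformly in time

**Theorem 4.1.** *Assume (H). Let $P$ be a real polynomial with $p_0p_n\ne0$ whose zeros on the unit circle have maximal multiplicity $k\ge1$. Let $J\subset[0,\infty)$ be a compact interval on which $d_t>0$. Then the empirical spectral measure $L_N(t)$ of (1.2) has the limit $\mu_t$ with distribution function $F(\cdot/d_t)$, and almost surely*
$$\sup_{t\in J}\ \sup_{x\in\mathbb R}\Big|N^{\frac1{4k-1}}\,(L_N(t)-\mu_t)\Big(\big(-\infty,\ d_tN^{-\frac{2k}{4k-1}}x\big]\Big)-\Psi_P(x)\Big|\longrightarrow0.$$
*In particular, with $c_P=\max_x|\Psi_P(x)|\in(0,\infty)$, almost surely*
$$\sup_{t\in J}\Big|N^{\frac1{4k-1}}\,d_K(L_N(t),\mu_t)-c_P\Big|\longrightarrow0.$$
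*For $P(\zeta)=1-\zeta$, the exponent is $1/3$ and $\Psi_P$ is given by (3.11).*

*Proof.* Put $\xi_{ij}(t)=(X_{(i,j)}(t)-m_t)/d_t$. By Lemma A.4, the moments of these variables are bounded uniformly on $J$, and their paths have Hölder norms, of some positive order, with all moments. Let $R(t)$ be the matrix $R$ built from them. The difference $R^N(t)-d_tR(t)$ has all entries equal, and so has rank at most one. It suffices to show that almost surely
$$F_{R(t)}(E)=F(E)+\theta\,\Psi_P(E/\theta^{2k})+o(\theta) \tag{4.3}$$
uniformly in $t\in J$ and $E\in\mathbb R$.

Resampling one row of the array $(\xi_{ij}(t))$ changes $R(t)$ by rank at most $2(n+1)$. As in [15], the bounded difference inequality gives
$$\mathbb P\big(|F_{R(t)}(E)-\mathbb EF_{R(t)}(E)|>N^{-2/5}\big)\le2e^{-cN^{1/5}}.$$
By Proposition 4.1 and Borel–Cantelli, (4.3) holds almost surely, uniformly on any deterministic grids of polynomial cardinality.

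By Lemma 4.1, choose $a\ge1$ such that $F$ varies by at most $1/N$ on intervals of length $2N^{-a}$, for large $N$. Take the energy grid $N^{-a}\mathbb Z\cap[-2N,2N]$. Almost surely, for large $N$, all $(N+n)^2$ relevant Hölder norms are at most $N$. Hence there is a time grid of polynomial cardinality such that each $t\in J$ has a grid point $s$ with $\|R(t)-R(s)\|\le N^{-a}$. For $|E|\le N$, Weyl's inequality provides grid energies $E_\pm$ within $2N^{-a}$ of $E$ such that
$$F_{R(s)}(E_-)\le F_{R(t)}(E)\le F_{R(s)}(E_+).$$
The function $\Psi_P$ is uniformly continuous and $N^{-a}=o(\theta^{2k})$, so (4.3) follows for $|E|\le N$. It extends to $|E|>N$ by monotonicity, since $F(-N)+1-F(N)=O(N^{-2})$ and $\Psi_P$ vanishes at infinity.

Finally, $c_P>0$ by Proposition 3.1, and the last assertion is Proposition 3.2. ∎

**Corollary 4.1.** *For every $\gamma>0$ there is a finite family of weights such that, for every equation (1.1) satisfying (H) and every compact interval $J$ on which $d_t>0$,*
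$$N^\gamma\inf_{t\in J}d_K(L_N(t),\mu_t)\longrightarrow\infty\qquad\text{almost surely}.$$
*This applies in particular to $X=B^H$ and $J\subset(0,\infty)$.*

*Proof.* Take $P(\zeta)=(1-\zeta)^k$ with $4k-1>1/\gamma$. ∎

**Remark 4.1.** For $P(\zeta)=1-\zeta$ the constant is
$$c_P=\frac1\pi\max_{x>0}\Big|\sqrt{x/2}-\sum_{j\ge1}\frac{x}{x^2+\mathsf a_j^2}\Big|.$$
Numerically it is about $0.076$, attained near $x=0.49$.

**Remark 4.2.** The slow rate is a bias caused by only $O(N)$ entries. Symmetrize the array before averaging, that is, replace $\xi_{ab}$ by $\xi_{a\wedge b,\,a\vee b}$. This changes $R_{ij}$ only for $|i-j|<n$. Up to bounded rank, the new matrix is $A(W+hK')A^\intercal$, where $K'$ is the band part of the symmetrized array. Apply Proposition 2.1 with $D=D_0+hK'$, and use Lemma A.2 with $\mathbb E\,h\|K'\|=O(N^{-9/20})$. The expected distribution function of the new matrix is then within $O(N^{-\kappa})$ of the same limit $F$, for every $\kappa<3/8$ and every $k$.

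## Appendix A. Preliminaries on random matrices and the equation (1.1)

Parts (a)–(c) of the first lemma are the rank inequality, the Lidskii, Hoffman–Wielandt and Weyl inequalities, and Sylvester's law of inertia; see [3, 6].

**Lemma A.1.** *Let $M,M'$ be real symmetric $N\times N$ matrices.*

*(a) $d_K(L_M,L_{M'})\le N^{-1}\operatorname{rank}(M-M')$.*

*(b) For $p\in\{1,2,\infty\}$, the $\ell^p$ distance between their ordered eigenvalues is at most the Schatten $p$-norm of $M-M'$.*

*(c) $F_{BMB^\intercal}(0)=F_M(0)$ for every invertible real $B$.*

*(d) For $f\in C^1(\mathbb R)$, $|\operatorname{tr}f(M+M')-\operatorname{tr}f(M)|\le(\|f'\|_{L^1}+\|f'\|_\infty)\,\varrho(M')$.*

To obtain (d), apply (a) to the perturbation $M'1_{\{|M'|>1\}}$, and (b) with $p=1$ to $M'1_{\{|M'|\le1\}}$.

**Lemma A.2** ([21, 7, 5]). *Let $\nu$ be a probability measure on $\mathbb R$. For $\operatorname{Im}z>0$, the Stieltjes transform $g$ of $\mu_{sc}\boxplus\nu$ is the unique solution of $g=g_\nu(z+g)$ with $\operatorname{Im}g>0$. It satisfies $|g|\le1$, so $\mu_{sc}\boxplus\nu$ has a density bounded by $1/\pi$. If $d$ is the Kolmogorov or the Lévy distance, then for all probability measures on $\mathbb R$,*
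$$d(\mu\boxplus\nu,\mu'\boxplus\nu')\le d(\mu,\mu')+d(\nu,\nu').$$

**Lemma A.3** ([8]). *Let $Z$ be a square-integrable function of independent random elements, and let $Z^{(j)}$ be obtained by resampling the $j$-th one. Then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E|Z-Z^{(j)}|^2$. If $Z$ is real and changing the $j$-th element changes it by at most $c_j$, then*
$$\mathbb P(|Z-\mathbb EZ|>s)\le2\exp\Big(-2s^2\Big/\sum_jc_j^2\Big).$$

The last lemma is [22, Theorems 2.1 and 2.2] combined with Fernique's theorem [22, Lemma 2.1].

**Lemma A.4.** *Under (H), there is $\beta\in(1/2,H)$ such that the $\beta$-Hölder norm of $X$ on each compact interval has moments of all orders.*
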